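# The sharp complexity of the generalized quasi-Newton method on convex Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the variable metric Goldstein method of Akbari on convex $L$-Lipschitz functions. The method uses the $\epsilon$-subdifferential, matrices of condition number at most $\kappa$, and the largest Armijo step, with constant $c$, below a fixed cap. It starts within distance $R$ of a minimizer and stops when the computed $\epsilon$-subgradient has norm at most $\delta$. Fix $\kappa>1$ and $c$, let $L/\delta$ be large, and let the cap lie between a large multiple of $\epsilon$ and $R$. We prove that the worst-case number of iterations, over all dimensions and all such matrices, has exact order

$$\frac L\delta+\frac R\epsilon\Big(\frac L\delta\Big)^{\beta},\qquad \beta=\frac{(\sqrt\kappa-1)^2}{(\sqrt\kappa-1)^2+4c\sqrt\kappa}.$$

For $\kappa=1$ and a slightly smaller cap, the power is replaced by $\sqrt{\log(L/\delta)}$. The lower bounds are attained in polylogarithmic dimension. In each fixed dimension, $\beta$ can be replaced in the upper bound by any positive number.

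**AMS(2010):** 49J52; 90C25; 90C53; 90C60.

**Keywords:** Quasi-Newton method; Goldstein subdifferential; Armijo line search; Iteration complexity; Lower bound.

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is convex and $L$-Lipschitz and has a minimizer $x^*$. Goldstein [5] proposed to minimize a Lipschitz function by moving against the shortest vector of its $\epsilon$-subdifferential. Implementable versions are given in [4, 9, 13]. Akbari [1] measures this vector in a variable metric. It is proved in [1] that accumulation points are $\epsilon$-stationary if the level set is bounded and the eigenvalues of the matrices stay in a compact subinterval of $(0,\infty)$. No rate is given. We determine the best rate that this hypothesis yields for (1).

Suppose that the starting point is within distance $R$ of $x^*$ and that an $\epsilon$-subgradient of norm at most $\delta$ is sought. Put

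$$a=R/\epsilon,\qquad b=L/\delta .$$

Adding up the decreases of $f$ gives the standard bound of $O(ab)$ iterations; see [4, 13]. To our knowledge, this is the best published bound for the iteration without growth conditions, even for convex $f$. Faster rates under a growth condition, with a varying radius, are studied in [7]. The lower bounds in [8] count subgradient evaluations on nonconvex functions. The examples in [12] concern the classical BFGS method, and [11] treats smooth gradient descent with relative errors.

For fixed $c$ and $\kappa$, and under the restrictions on the step cap stated in Theorem 3, we show that the exact order is

$$b+a\sqrt{\log b}\quad(\kappa=1),\qquad\qquad b+a\,b^{\beta}\quad(\kappa>1).$$

Thus convexity always improves on $ab$, but any fixed amount of freedom in the metric costs a power of $b$ in the worst case. The reason is that the iterates can move far from $x^*$ while $f$ decreases. The usual theory prevents this by requiring summable changes of the metric [3]. Without that requirement, we find the exact speed of escape.

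The closest earlier work concerns lengths of descent paths. Manselli and Pucci [10] bound such lengths in terms of the dimension, and Proposition 1 is in that spirit. Gupta, Balakrishnan and Ramdas [6] found a square root of a logarithm for gradient paths of quadratic functions. Their example, which removes components on successive scales, is a precedent for Lemma 4.

Section 2 fixes the notation, and Section 3 analyzes one step of the method. Upper bounds are proved in Section 4 and lower bounds in Section 5. They are combined in Section 6.

## 2 Preliminaries

All norms are Euclidean, and $\hat v=v/\|v\|$ for $v\neq0$. The Goldstein $\epsilon$-subdifferential is

$$\partial_\epsilon f(x)=\operatorname{cl\,conv}\bigcup_{\|x'-x\|\le\epsilon}\partial f(x').$$

Apply the subgradient inequality at $x'$, use the Lipschitz bound twice, and take convex combinations and limits. This gives

$$f(y)\ge f(x)+v^T(y-x)-2\epsilon L\qquad\text{for all } y \text{ and all } v\in\partial_\epsilon f(x).\tag{2}$$

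We fix $c\in(0,1)$ and $\kappa\ge1$, and define

$$\sigma=\frac{1+\kappa}{2\sqrt\kappa},\qquad A=\frac\sigma c,\qquad p=\frac{\sigma-1}{2c},\qquad \beta=\frac p{1+p}.$$

This is the same $\beta$ as in the abstract. Let $\Phi(t)=t^\beta$ if $\kappa>1$, and $\Phi(t)=\sqrt{\log t}$ if $\kappa=1$. We assume $b\ge1$. Unless stated otherwise, $C$ denotes a sufficiently large constant depending only on $c$ and $\kappa$, which may change between occurrences.

We use the Kantorovich inequality in the following form. If $H$ is positive definite with condition number at most $\kappa$, then

$$v^THv\ge\|v\|\,\|Hv\|/\sigma.\tag{3}$$

Equality holds for $H=\operatorname{diag}(1,1/\kappa)$ and $v=(1,\sqrt\kappa)$. An orthogonal change of basis therefore gives a converse:

$$\text{if } -\hat v^T\hat s=1/\sigma,\text{ then } s \text{ is a positive multiple of } -B^{-1}v\text{ for some } I\preceq B\preceq\kappa I.\tag{4}$$

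## 3 Generalized quasi-Newton method

The following is Algorithm 1 of [1] with a stopping tolerance $\delta>0$ and a step cap $\bar\alpha\ge\epsilon$. In [1], $\bar\alpha=1$ and $c$ is called $c_1$.

**Algorithm 1**

**Step 0 (Initialization):** Take $x_0$ with $\|x_0-x^*\|\le R$. Set $B_0=I$ and $k=0$.

**Step 1 (Subproblem):** Let $v_k$ minimize $v^TB_k^{-1}v$ over $\partial_\epsilon f(x_k)$.

**Step 2 (Stopping test):** If $\|v_k\|\le\delta$, stop. Otherwise put $d_k=-B_k^{-1}v_k/\|B_k^{-1}v_k\|$.

**Step 3 (Line search):** Let $\alpha_k$ be the largest $\alpha\in[\epsilon,\bar\alpha]$ such that

$$f(x_k+\alpha d_k)-f(x_k)\le c\,\alpha\,v_k^Td_k,\tag{5}$$

and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4 (Updating):** Choose a positive definite $B_{k+1}$ with condition number at most $\kappa$. Increase $k$ by one and return to Step 1.

We denote by $N$ the index at which the algorithm stops. The first assertion of the next lemma is Lemma 2 of [1]. The second identifies the steps in our examples.

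**Lemma 1.** *The step $\alpha=\epsilon$ satisfies (5) strictly. If some $\alpha\in(0,\bar\alpha]$ satisfies (5) with equality, then $\alpha_k=\alpha$.*

*Proof.* The optimality of $v_k$ gives $\xi^Td_k\le v_k^Td_k<0$ for all $\xi\in\partial_\epsilon f(x_k)$. Taking $\xi\in\partial f(x_k+\epsilon d_k)$, we obtain $f(x_k+\epsilon d_k)-f(x_k)\le\epsilon v_k^Td_k$.

Hence the convex function $t\mapsto f(x_k+td_k)-f(x_k)-ct\,v_k^Td_k$ vanishes at $0$ and is negative at $\epsilon$. A positive zero of this function must exceed $\epsilon$, and the function is positive beyond that zero. □

By (3) and (5), step $k$ lowers $f$ by at least $\alpha_k\|v_k\|/A\ge\epsilon\delta/A$. Put

$$z_k=x_k-x^*,\qquad r_k=\|z_k\|,\qquad \Gamma_k=f(x_k)-f(x^*)-2\epsilon L.$$

Then $\Gamma_k$ is decreasing, $\Gamma_0\le LR$, $N$ is finite, and

$$N\le k+\frac{A(\Gamma_k+2\epsilon L)}{\epsilon\delta}\qquad(0\le k\le N).\tag{6}$$

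The next lemma shows that a step away from $x^*$ forces a proportional decrease of $\Gamma_k$.

**Lemma 2.** *Let $k<N$ and $\Gamma_k>0$. Then $P_k:=\hat v_k^Tz_k$ lies in $(0,r_k]$. With $t_k=\alpha_k/(AP_k)$, we have*

$$\Gamma_{k+1}\le(1-t_k)\Gamma_k,\qquad r_{k+1}\le r_k+t_k\Big(p\,r_k+\frac{A\bar\alpha}2\Big).\tag{7}$$

*Proof.* Inequality (2) with $y=x^*$ gives $\|v_k\|P_k\ge\Gamma_k$. So $P_k>0$ and

$$\Gamma_k-\Gamma_{k+1}\ge\alpha_k\|v_k\|/A\ge t_k\Gamma_k.$$

Next we use the real form of Buzano's inequality [2], together with (3):

$$4P_k\,d_k^Tz_k\le\big((\hat v_k+d_k)^Tz_k\big)^2\le(2+2\hat v_k^Td_k)\,r_k^2\le2(1-1/\sigma)\,r_k^2.$$

Multiplying by $At_k/4$ gives $\alpha_kd_k^Tz_k\le p\,t_kr_k^2$. Also $\alpha_k^2\le\bar\alpha At_kr_k$. Therefore

$$r_{k+1}^2\le r_k^2+2r_kt_k\big(p\,r_k+A\bar\alpha/2\big),$$

which implies the second inequality. □

In particular, if $\Gamma_k>0$, then $t_i<1$ for all $i<k$, and

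$$\sum_{i<k}t_i\le\log(\Gamma_0/\Gamma_k).\tag{8}$$

## 4 Upper bounds

The proofs in this section remain valid for any choice of $v_k\in\partial_\epsilon f(x_k)$ and any $\alpha_k\in[\epsilon,\bar\alpha]$ satisfying (5). We first convert a bound on $r_k$ into a bound on $N$.

**Lemma 3.** *Let $D,s>0$. Suppose that $r_k\le D(\Gamma_0/\Gamma_k)^s$ whenever $\Gamma_k>2\epsilon L$. Then*

$$N\le1+4Ab+A\Big(a+\frac D{s\epsilon}\Big)b^{s/(1+s)}.$$

*Proof.* Let $k=\lceil\frac{AD}{s\epsilon}b^{s/(1+s)}\rceil$. We may assume $k\le N$.

Suppose that $\Gamma_k>2\epsilon L$, and put $Y_i=(\Gamma_0/\Gamma_i)^s$ for $i\le k$. For $i<k$ we have $t_i\ge\epsilon/(Ar_i)\ge\epsilon/(ADY_i)$. By (7),

$$Y_{i+1}\ge(1-t_i)^{-s}Y_i\ge(1+st_i)Y_i\ge Y_i+\frac{s\epsilon}{AD}.$$

Thus $Y_k\ge b^{s/(1+s)}$.

In all cases, therefore, $\Gamma_k\le2\epsilon L+LR\,b^{-1/(1+s)}$. Now apply (6). □

**Theorem 1.** *Let $f$ be convex and $L$-Lipschitz, with a minimizer $x^*$, in any dimension.*

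*(a) If $\kappa>1$, then*

$$N\le1+4Ab+A\Big(a+\frac ap+\frac{A\bar\alpha}{2p^2\epsilon}\Big)b^{\beta}.$$

*(b) If $\kappa=1$, then*

$$N\le1+\frac{2b+a}c+a\sqrt{\frac{\log b}c}+\frac{\bar\alpha\log b}{c\,\epsilon}.$$

*Proof.* (a) While $\Gamma_k>0$, inequality (7) shows that step $k$ multiplies $r_k+A\bar\alpha/(2p)$ by at most $1+pt_k\le e^{pt_k}$. By (8),

$$r_k\le\Big(R+\frac{A\bar\alpha}{2p}\Big)\Big(\frac{\Gamma_0}{\Gamma_k}\Big)^p\qquad\text{whenever }\Gamma_k>0.$$

Apply Lemma 3 with $s=p$.

(b) Here $A=1/c$ and $d_i=-\hat v_i$. Let $k$ be the least positive integer with

$$k\epsilon\ge R\sqrt{(\log b)/c}+\bar\alpha(\log b)/c.$$

We may assume $k\le N$. Suppose that $\Gamma_k>0$, and put $S=\sum_{i<k}\alpha_i\ge k\epsilon$. Summing $r_{i+1}^2=r_i^2-2\alpha_iP_i+\alpha_i^2$ gives $2\sum_{i<k}\alpha_iP_i\le R^2+\bar\alpha S$. By the Cauchy–Schwarz inequality and (8),

$$S^2\le\Big(\sum_{i<k}\alpha_iP_i\Big)\Big(\sum_{i<k}\frac{\alpha_i}{P_i}\Big)\le\frac{R^2+\bar\alpha S}{2c}\log\frac{\Gamma_0}{\Gamma_k}.$$

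The choice of $k$ gives $(R^2+\bar\alpha S)\log b\le2cS^2$. Hence $\Gamma_k\le LR/b$. This also holds if $\Gamma_k\le0$, and (6) completes the proof. □

The exponent $\beta$ cannot be attained in a fixed dimension, as the following proposition shows.

**Proposition 1.** *Let $\bar\alpha\le R$ and $s\in(0,1]$. In dimension $n$,*

$$N\le C_s\big(b+\exp(C_s^{\,n})\,a\,b^s\big),$$

*where $C_s$ depends only on $c$, $\kappa$ and $s$.*

*Proof.* Put $\mu=s/(3A)$. Suppose that $\Gamma_k>2\epsilon L$ and $r_k\ge4^JR$ for an integer $J\ge1$.

For $0\le l<J$, consider the first index $i$ with $r_i\ge4^{l+1}R$. Let $I_l$ be the maximal interval of indices immediately preceding it on which $r_i\ge4^lR$. These intervals are nonempty, disjoint, and ordered by $l$. At the first index of $I_l$ we have $r_i\le4^lR+\bar\alpha\le2\cdot4^lR$. Hence $\sum_{i\in I_l}\alpha_i\ge2\cdot4^lR$.

If $P_i<\mu r_i$ throughout $I_l$, then $\sum_{i\in I_l}t_i\ge1/(2A\mu)$. By (8), there are at most $2A\mu\log(\Gamma_0/\Gamma_k)$ such intervals.

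From each remaining interval, select an index with $P_i\ge\mu r_i$. Let $i<j$ be selected from intervals whose labels have the same parity, so that $r_j\ge4r_i$. By (2),

$$v_i^T(z_j-z_i)\le2\epsilon L<\Gamma_i\le v_i^Tz_i.$$

Thus $\hat v_i^Tz_j\le2P_i$, and

$$\|\hat z_i-\hat z_j\|\ge\frac{P_i}{r_i}-\frac{2P_i}{r_j}\ge\frac\mu2.$$

By comparison of volumes, at most $(5/\mu)^n$ unit vectors can have this separation. Therefore

$$J\le2A\mu\log(\Gamma_0/\Gamma_k)+2(5/\mu)^n.$$

Since $2A\mu\log4\le s$, Lemma 3 applies with $D=4^{1+2(5/\mu)^n}R$. □

## 5 Lower bounds

All functions in this section have bounded level sets, and all matrices satisfy $I\preceq B_k\preceq\kappa I$. So the hypotheses of [1] hold. We begin with the term $b$, which already occurs in the plane.

**Proposition 2.** *Let $b\ge300$, $R\ge3\epsilon$ and $\bar\alpha\ge5\epsilon$. There are a convex piecewise linear $L$-Lipschitz function on $\mathbb R^2$ and a starting point within distance $R$ of its minimizer for which Algorithm 1, with $B_k=I$, has $N\ge b/60$.*

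*Proof.* Put $\theta=3/b\le1/100$ and

$$f(u,w)=\tfrac L2\max\{w,\ w+|u|-2\epsilon,\ 2\theta|u|-w\}.$$

This function is coercive and is minimized at the origin. Start at $(2\epsilon,\epsilon/2)$. Write $x_k=(u_k,w_k)$ and $\eta_k=|u_k|-2\epsilon$, and suppose that

$$w_k\ge\epsilon/4,\qquad\eta_k\ge0,\qquad w_k+\eta_k\le\epsilon/2.\tag{9}$$

By symmetry, let $u_k>0$. On the $\epsilon$-ball about $x_k$, the three pieces have gradients $\frac L2(0,1)$, $\frac L2(1,1)$ and $\frac L2(2\theta,-1)$. The first is active at $(7\epsilon/4,w_k)$ and the third at $(u_k,w_k-\epsilon)$. Both points lie in the ball.

The three gradients have inner products $L\theta/2$, $L(1+\theta)/2$ and $L\theta/2$ with $(1,\theta)$. It follows that

$$v_k=\frac{L\theta}{2(1+\theta^2)}(1,\theta),$$

since this vector lies between the first and third gradients. In particular, $\|v_k\|>\delta$.

Let $\lambda=(4\epsilon+2\eta_k)/(1-(1-c)\theta)$. The point $x_k-\lambda(1,\theta)$ is within distance $5\epsilon$ of $x_k$. It equals $(-2\epsilon-\eta',w')$, where

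$$\eta'=\eta_k+(1-c)\theta\lambda,\qquad w'=w_k-\theta\lambda\ge\epsilon/5.$$

The third piece is negative both there and at $x_k$. So $f$ changes by exactly $-cL\theta\lambda/2$, which is equality in (5). By Lemma 1, this point is $x_{k+1}$.

The last two conditions in (9) persist, and $w_k$ falls by at most $5\theta\epsilon$ per step. Thus (9) holds for all $k\le1/(20\theta)=b/60$. □

The term $a\Phi(b)$ is obtained in two stages. First we build a path along which a maximum of linear functions decreases slowly. Then we add a zigzag that makes Algorithm 1 follow this path. Put

$$\chi=\frac1{1+2p},\qquad\psi=\arccos\chi\in[0,\pi/2).$$

**Lemma 4.** *Let $h>0$, $\Lambda\ge C$ and $\rho\ge Ch$. If $\kappa=1$, assume also that $\rho\ge2h\sqrt{\log\Lambda}$. There is an integer $M$, within a factor $C$ of $(\rho/h)\Phi(\Lambda)$, and there are vectors $y_1,\dots,y_M$ and $g_1,\dots,g_M$, in dimension at most $2+\log^2\Lambda$, with the following properties, where $\gamma_k=g_k^Ty_k$.*

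*(a) $\|y_1\|=\rho$, $\ \|y_{k+1}-y_k\|=h$, and $\|g_1\|\ge\dots\ge\|g_M\|>\|g_1\|/\Lambda$.*

*(b) $\gamma_k>h\|g_k\|$, and $\gamma_{k+1}-\gamma_k=g_k^T(y_{k+1}-y_k)=-h\chi\|g_k\|$.*

*(c) $g_j^Ty_k=\gamma_k$ for $j\le k$.*

*(d) $g_j^Ty_k\le\gamma_k-h\chi(\|g_k\|-\|g_j\|)$ for $j\ge k$.*

*Proof.* **The recursion.** Let $\omega=1/\log\Lambda\le1/2$, and define $\mu\in(0,1)$ by

$$\mu=\sin(\psi/2)\quad(\kappa>1),\qquad\qquad\mu=4/\sqrt{\log\Lambda}\quad(\kappa=1).$$

Choose $y_1,g_1\in\mathbb R^2$ with $\|y_1\|=\rho$ and $\hat g_1^T\hat y_1=\mu$. We shall maintain

$$(1-\omega)\mu\le\hat g_k^T\hat y_k\le\mu.\tag{10}$$

Let $\Pi_k$ be the plane spanned by $y_k$ and $g_k$. Write $y_k=P_k\hat g_k+Q_kn_k$, where $n_k\perp g_k$ is a unit vector and $Q_k>0$. Provided that $P_k>h$, put

$$y_{k+1}=(P_k-h\cos\psi)\,\hat g_k+(Q_k+h\sin\psi)\,n_k.$$

Then $0<\hat g_k^T\hat y_{k+1}<\mu$. If this cosine is at least $(1-\omega)\mu$, put $g_{k+1}=g_k$.

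Otherwise adjoin a new coordinate direction, and rotate $\Pi_k$ toward it about the line spanned by $y_{k+1}$. After a quarter turn, the projection of $g_k$ onto the rotated plane is a positive multiple of $y_{k+1}$. So at some intermediate position the projection makes an angle of cosine $\mu$ with $y_{k+1}$. Let $g_{k+1}$ be that projection.

In both cases (10) persists and $g_{k+1}^Ty_{k+1}=g_k^Ty_{k+1}$. This gives the equalities in (b). It also shows that each rotation multiplies $\|g_k\|$ by less than $1-\omega$. Hence at most $\log^2\Lambda$ coordinates are added while $\|g_k\|>\|g_1\|/\Lambda$.

**Properties (c) and (d).** We claim that $g_j-g_k\perp\Pi_k$ for $j\le k$. If this holds for $k$, then $g_j-g_k$ is also orthogonal to any new coordinate, and hence to $\Pi_{k+1}$. So is $g_k-g_{k+1}$, by construction. This proves the claim, and (c) follows.

For (d), fix $j$ and use downward induction on $k$, starting from $k=j$. We have $y_k=\lambda y_{k+1}+\lambda'\hat g_k$, where

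$$\lambda=\frac{Q_k}{Q_k+h\sin\psi}\in(0,1],\qquad\lambda'=P_k-\lambda(P_k-h\chi)\ge h\chi.$$

Since the norms $\|g_k\|$ are nonincreasing, the induction hypothesis gives

$$(g_k-g_j)^Ty_k=\lambda(g_{k+1}-g_j)^Ty_{k+1}+\lambda'(g_k-g_j)^T\hat g_k\ge h\chi(\|g_k\|-\|g_j\|).$$

**The length of the path.** It remains to find $M$ such that $P_k>h$ and $\|g_k\|>\|g_1\|/\Lambda$ for all $k\le M$. Put $\rho_k=\|y_k\|$, $\phi=\arccos\mu$ and $K=\rho/(h\mu)$. The angle between $y_k$ and $g_k$ lies in $[\phi,\pi/2)$, so

$$\rho_{k+1}\ge\hat y_k^Ty_{k+1}\ge\rho_k-h\cos(\phi+\psi).\tag{11}$$

Moreover, by (b) and (10),

$$\frac{\gamma_{k+1}}{\gamma_k}=1-\frac{h\chi}{P_k},\qquad\frac{\|g_k\|}{\|g_1\|}\ge\frac{\gamma_k}{\gamma_1}\cdot\frac\rho{\rho_k}.\tag{12}$$

*Case $\kappa>1$.* Here $-\cos(\phi+\psi)=\mu$ and $\chi/\mu^2=1/p$. By (10) and (11),

$$P_k\ge(1-\omega)\mu^2h(K+k-1),$$

which exceeds $h$ because $K$ is large. Put $\tau=1/(p(1-\omega))\le(1+2\omega)/p$. Then $h\chi/P_k\le\tau/(K+k-1)$, and we may assume $K\ge2(1+\tau)$. Using $-\log(1-t)\le t/(1-t)$, we obtain

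$$\log\frac{\gamma_1}{\gamma_k}\le\sum_{i=1}^{k-1}\frac\tau{K+i-1-\tau}\le\sum_{i=1}^{k-1}\frac\tau{K/2+i}\le\tau\log\Big(1+\frac{2k}K\Big).$$

Also $\rho_k\le\rho+hk\le(\rho/\mu)(1+2k/K)$. Hence (12) gives

$$\|g_k\|/\|g_1\|\ge\mu\,(1+2k/K)^{-1-\tau}.$$

Choose a constant $\eta\in(0,1)$ with $\eta^{1/\beta}e^{2/p}<\mu$, and let $M=\lfloor K(\eta\Lambda^\beta-1)/2\rfloor$. Since $1+\tau\le1/\beta+2\omega/p$, every $k\le M$ satisfies

$$(1+2k/K)^{1+\tau}\le\eta^{1/\beta}\Lambda\cdot\Lambda^{2\omega/p}=\eta^{1/\beta}e^{2/p}\Lambda<\mu\Lambda.$$

This is the required bound.

*Case $\kappa=1$.* Here $\psi=0$, so $\rho_k$ is decreasing. The extra hypothesis says that $\mu^2K\ge8$. Let $M=\lfloor K/2\rfloor$. For $k\le M$, inequality (11) gives $\rho_k\ge\rho/2$, and therefore $P_k\ge\mu^2Kh/4\ge2h$. By (12),

$$\frac{\|g_k\|}{\|g_1\|}\ge\Big(1-\frac4{\mu^2K}\Big)^{K/2}\ge e^{-4/\mu^2}=\Lambda^{-1/4}>\frac1\Lambda.$$

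In both cases $M$ has the stated order. □

We now add the zigzag. It separates the affine pieces so that each $\epsilon$-ball about an iterate meets only one of them. It also turns (5) into an equality and brings the angle between the step and the negative gradient to the value required in (4).

**Theorem 2.** *Let $b\ge C$, $R\ge C\epsilon$ and $\bar\alpha\ge C\epsilon$. If $\kappa=1$, assume also that $R\ge C\epsilon\sqrt{\log b}$. Then, in some dimension $n\le C(\log a+\log^2b)$, there are a convex $L$-Lipschitz function with bounded level sets, a starting point within distance $R$ of a minimizer, and matrices $B_0=I$ and $I\preceq B_k\preceq\kappa I$, such that Algorithm 1 satisfies*

$$\operatorname{dist}(0,\partial_\epsilon f(x_k))>\delta\qquad\text{for all } k\le a\,\Phi(b)/C.$$

*Proof.* **The data.** Put

$$\nu=\frac{(1-c)\chi}c,\qquad h=\frac{3\epsilon\sqrt{1+\nu}}{\min\{\chi,\nu/4\}},\qquad\alpha_0=\frac{5\epsilon}{c(1-c)}.$$

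Apply Lemma 4 with $\rho=R/2$ and $\Lambda=cb/2$. Multiply all $g_k$ by a common positive factor so that $\sqrt{1+\nu}\,\|g_1\|=cL/2$.

Choose unit vectors $e_1,\dots,e_{M+1}$ with $e_k\perp e_{k+1}$ and $|e_j^Te_k|\le1/4$ for $j\ne k$. The standard probabilistic argument provides them in dimension $O(\log M)$. Indeed, by Hoeffding's inequality, two independent normalized sign vectors in $\mathbb R^q$ violate the last bound with probability at most $2e^{-q/32}$. A union bound succeeds for $q=\lceil64\log(M+1)\rceil$. We then place the vectors with odd and even indices in orthogonal copies of $\mathbb R^q$.

For $1\le k\le M$, define the following vectors, whose last block is one additional coordinate:

$$x_k=\big(y_k,\ \sqrt{\nu/2}\,h\,e_k,\ 0\big),\qquad G_k=\big(g_k,\ \sqrt{\nu/2}\,\|g_k\|(e_k-e_{k+1}),\ 0\big).$$

Let $\ell_k(x)=G_k^Tx-\frac\nu2h\|g_k\|$. To accommodate $B_0=I$, we add

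$$G_0=\big(g_1,\ 0,\ \sqrt{L^2-\|g_1\|^2}\big),\qquad x_0=x_1+\alpha_0\hat G_0,\qquad\ell_0(x)=G_0^Tx-(1-c)\alpha_0L.$$

Finally, take $R'>\epsilon+\max_k\|x_k\|$ and put

$$f(x)=\max\{0,\ L(\|x\|-R'),\ \ell_0(x),\dots,\ell_M(x)\}.$$

We have $\|G_0\|=L$, and $\|G_k\|=\sqrt{1+\nu}\,\|g_k\|\in(\delta,cL/2]$ for $k\ge1$. So $f$ is convex, $L$-Lipschitz and coercive. It is minimized at the origin, and

$$\|x_0\|\le R/2+\sqrt{\nu/2}\,h+\alpha_0\le R.$$

The dimension is as stated.

**The subdifferentials.** We show that

$$f(x_k)=\ell_k(x_k),\qquad\partial_\epsilon f(x_k)=\{G_k\}\qquad(0\le k\le M).\tag{13}$$

Let $k\ge1$. By Lemma 4(b), $\ell_k(x_k)=\gamma_k>h\|g_k\|\ge3\epsilon\|G_k\|$. For $j\ge1$ with $j\ne k$, we have $(e_j-e_{j+1})^Te_k\le1/2$. Parts (c) and (d) of Lemma 4 give

$$\begin{aligned}\ell_k(x_k)-\ell_j(x_k)&\ge\gamma_k-g_j^Ty_k+\tfrac\nu4h\|g_j\|\\&\ge h\min\{\chi,\nu/4\}\max\{\|g_j\|,\|g_k\|\}\\&=3\epsilon\max\{\|G_j\|,\|G_k\|\}.\end{aligned}$$

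By part (c), also $\ell_k(x_k)-\ell_0(x_k)=(1-c)\alpha_0L>2\epsilon L$.

At $x_0$ we have $\ell_0(x_0)=\gamma_1+c\alpha_0L$. Each other affine piece, including $0$, is at most $\gamma_1$ at $x_1$ and has slope at most $cL/2$. At $x_0$ it therefore lies below $\ell_0$ by at least $c\alpha_0L/2>2\epsilon L$.

In every case, the gap between $\ell_k$ and another affine piece at $x_k$ exceeds $\epsilon$ times the distance between their gradients. The piece $L(\|x\|-R')$ is negative on all the $\epsilon$-balls. Hence $f=\ell_k$ on a neighborhood of the closed $\epsilon$-ball about $x_k$, which proves (13).

**The steps.** Put $s_k=x_{k+1}-x_k$. The vector $s_0$ is a positive multiple of $-G_0$, and

$$f(x_1)-f(x_0)=-c\alpha_0L=c\,G_0^Ts_0.$$

For $1\le k<M$, we have $\|s_k\|=h\sqrt{1+\nu}$ and

$$G_k^Ts_k=-h\|g_k\|(\chi+\nu)=-\frac{h\chi\|g_k\|}c=\frac{f(x_{k+1})-f(x_k)}c.$$

Consequently,

$$-\frac1{\hat G_k^T\hat s_k}=\frac{c(1+\nu)}\chi=\frac c\chi+1-c=1+2cp=\sigma.$$

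By (4), some $I\preceq B_k\preceq\kappa I$ produces the direction $d_k=\hat s_k$.

All these steps have length at most $\bar\alpha$ and satisfy (5) with equality. By Lemma 1, Algorithm 1 generates $x_0,\dots,x_M$. The theorem follows from (13). □

**Remark.** In both examples, equality in (5) and convexity give $\xi^Td_k\ge c\,v_k^Td_k$ for every $\xi\in\partial f(x_{k+1})$. So the steps also satisfy the generalized Wolfe conditions of [1] for every $c_2\in(c,1)$. They are unchanged if the cap is removed.

## 6 Worst-case complexity

Let $N^*$ be the supremum of $N$ over all dimensions, all convex $L$-Lipschitz functions, all starting points within distance $R$ of a minimizer, and all matrices allowed in Step 4.

**Theorem 3.** *Let $L/\delta\ge C$ and $C\epsilon\le\bar\alpha\le R$. If $\kappa=1$, assume also that $\bar\alpha\sqrt{\log(L/\delta)}\le R$. Then*

$$\frac1C\Big(\frac L\delta+\frac R\epsilon\,\Phi\Big(\frac L\delta\Big)\Big)\le N^*\le C\Big(\frac L\delta+\frac R\epsilon\,\Phi\Big(\frac L\delta\Big)\Big).$$

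*Proof.* The upper bound follows from Theorem 1 and the assumptions on $\bar\alpha$. Proposition 2 and Theorem 2 give $N^*\ge\max\{b/60,\ a\Phi(b)/C\}$. □

Table 1 lists some values of $\beta$. With $c=10^{-4}$, the value used in the experiments of [1], the exponent at $\kappa=2$ is already almost that of the general bound $O(ab)$.

*Table 1: The exponent $\beta$.*

| | $\kappa=1.1$ | $\kappa=2$ | $\kappa=10$ |
|---|---|---|---|
| $c=10^{-4}$ | 0.8503 | 0.9967 | 0.9997 |
| $c=0.1$ | 0.0056 | 0.2327 | 0.7871 |
| $c=0.5$ | 0.0011 | 0.0572 | 0.4250 |

## 7 Conclusion

In the parameter range of Theorem 3, we have determined the worst-case iteration count of the generalized quasi-Newton method on convex Lipschitz functions, up to constants depending on $c$ and $\kappa$. No better dimension-independent order in $R/\epsilon$ and $L/\delta$ follows from eigenvalue bounds alone.

Three questions are left open:

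- The matrices in Theorem 2 are chosen freely within the eigenvalue bounds, so an analysis that uses the BFGS formula itself might do better.
- The upper bounds use the step cap, so they do not cover the expanding line search in Section 5 of [1].
- For $\kappa>1$ and $a=b$, the least dimension in which the order $ab^\beta$ is attained lies between constant multiples of $\log\log b$ and $\log^2b$, by Proposition 1 and Theorem 2. We do not know its exact order.
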